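# WHEN DOES THE ELASTIC MODE REACH APPROXIMATELY STATIONARY POINTS? COUNTEREXAMPLES AND SHARP CONDITIONS FOR PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani, Haeser, Secchin, and Silva stated that feasible limit points of the elastic mode method for mathematical programs with complementarity constraints are approximately Clarke stationary (AC-stationary), with no constraint qualification. We show that this is false. On a $C^\infty$ problem in four variables, local minimizers of the subproblems can accumulate only at points that are not even approximately weakly stationary, although these points satisfy the three regularity conditions of those authors. Warm-started projected gradient flow fails in the same way, from a set of starting points with nonempty interior. We then prove the statement for definable constraints, for convex constraints, and under a Lipschitz error bound for the relaxed problem. For $C^1$ data, no Hölder error bound can replace the last condition. The statement holds throughout a Denjoy–Carleman class if and only if the class is quasianalytic. Finally, suppose that the complementarity term has its own weight $\sigma_k\to\infty$, the elastic variable has weight $\rho_k$, and the tolerances are $o(1/(\rho_k+\sigma_k))$. Then the statement holds for all $C^1$ data if and only if $\sigma_k/\rho_k\to\infty$.

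**Key words.** complementarity constraints, sequential optimality conditions, elastic mode, error bounds, quasianalytic classes

**AMS subject classifications.** 90C30, 90C33, 90C46, 65K05

## 1. Introduction.

We consider the *mathematical program with complementarity constraints*

$$\text{(MPCC)}\qquad \min f(x)\quad\text{s.t.}\quad g(x)\le0,\ \ h(x)=0,\ \ G(x)\ge0,\ \ H(x)\ge0,\ \ G(x)^TH(x)=0,$$

where $f,g,h$ are continuously differentiable on $\mathbb R^n$ and $G,H:\mathbb R^n\to\mathbb R^m$ are linear. Slack variables reduce nonlinear $G$ and $H$ to this case.

A common way to solve (MPCC) is to penalize the product $P(x)=G(x)^TH(x)$ [5, 12, 16, 17]. In the *elastic mode* of Anitescu, Tseng, and Wright [5], one approximately solves

$$(\mathrm P(\rho,\sigma))\qquad\begin{aligned}\min_{x,\xi}\ \ &f(x)+\rho\xi+\sigma P(x)\\ \text{s.t. }\ &g(x)\le\xi\mathbf 1,\quad -\xi\mathbf 1\le h(x)\le\xi\mathbf 1,\quad G(x)\ge0,\quad H(x)\ge0,\quad 0\le\xi\le\bar\xi\end{aligned}$$

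for nondecreasing values $\sigma=\rho=\rho_k$. Throughout, $\bar\xi>0$ is fixed. If the tolerances satisfy $\rho_k\varepsilon_k\to0$, then feasible limit points are Clarke (C-) stationary under MPCC-LICQ, the linear independence constraint qualification (CQ) for MPCCs [5].

Andreani, Haeser, Secchin, and Silva [2] introduced approximate versions of weak, Clarke, and Mordukhovich stationarity (AW, AC, and AM), each with an associated regularity condition. They gave two algorithmic applications. The first, for an augmented Lagrangian method, assumes a generalized Kurdyka–Łojasiewicz inequality. The second, [2, Theorem 5.6], asserts that every feasible limit point of the elastic mode is AC-stationary, with no further assumption on the problem. This would allow AC-regularity to replace MPCC-LICQ. The following example shows that it cannot.

*Example* 1. Let $\psi(t)=t^2(1-\sin(10\log|t|))$ and $\psi(0)=0$, so that $\psi'$ is Lipschitz. Consider

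$$\min\,-x_1\quad\text{s.t.}\quad \psi(x_3)-x_2\le0,$$

together with the complementarity constraints for $G(x)=(x_1,x_3)$ and $H(x)=(x_2,x_3)$. At $t_k=e^{-\pi k/5}$ we have $\psi(t_k)=t_k^2$ and $\psi'(t_k)=-8t_k$. Put $\rho_k=t_k^{-2}$, $x^k=(1/4,t_k^2,t_k)$, and $\mu_k=\rho_k/4$. Then

$$-1+\rho_kx_2^k=0,\qquad \rho_kx_1^k-\mu_k=0,\qquad 2\rho_kx_3^k+\mu_k\psi'(x^k_3)=0,\qquad \mu_k<\rho_k .$$

Thus $(x^k,0)$ is an exact KKT point of $\mathrm P(\rho_k,\rho_k)$. The limit $x^*=(1/4,0,0)$ is feasible. It is not AW-stationary, because $\partial f/\partial x_1=-1$ and no component of $g,G,H$ that vanishes at $x^*$ depends on $x_1$.

The proof in [2] takes from [5] the fact that the multiplier estimates of the inactive components of $G$ and $H$ tend to zero. The theorem of [5] assumes MPCC-LICQ and is not affected. Without a CQ, this fact can fail.

We determine how much of the statement can be recovered.

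1. In general, a feasible limit point $x^*$ is AC-stationary for the problem in which the inactive components of $G$ and $H$ are bounded above by their values at $x^*$ (Theorem 2.4).
2. These extra bounds cannot be removed for $C^\infty$ data, even with strict complementarity, the three regularity conditions, and either exact local minimization or warm starts (Theorem 3.5).
3. They can be removed under definability, convexity, or an error bound for the relaxed problem (Theorem 4.1). This gives a valid proof of [2, Corollary 5.7] and extends it (Corollary 4.2).
4. Among Denjoy–Carleman classes, quasianalyticity is the exact threshold (Theorem 4.3). For $C^1$ data, the exponent of the error bound is optimal (Theorem 4.4).
5. With separate weights and $\sigma_k\to\infty$, the bounds can be removed for all $C^1$ data exactly when $\sigma_k/\rho_k\to\infty$ (Theorem 5.1).

The closest earlier idea is due to Andreani, Martínez, and Svaiter [3]. They used a Łojasiewicz-type inequality to control products of multipliers and constraint values in augmented Lagrangian methods, and an oscillating constraint to show that this control can be lost. Our examples also oscillate, but the limit point itself is nonstationary, whatever sequences are used to test it. The failure differs from those of Kanzow and Schwartz [14], which are caused by inexact solution of the subproblems. Later results under weak assumptions, such as [4, 13, 19], concern methods that keep complementarity in the subproblems or replace the product by another function. Our use of definable curves follows the approach to gradient inequalities in [15].

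Section 2 contains the definitions and the unconditional result, and section 3 the main example. Section 4 gives sufficient conditions and proves their sharpness. Section 5 treats separate weights, and section 6 concludes.

**Notation.** The vector of ones is $\mathbf 1$, and $z_+$ is the componentwise positive part of $z$. The columns of $\nabla g$ are the gradients of the components of $g$. We write $c=(g,h,-h)$. The symbol $o(1)$ denotes a sequence tending to zero.

## 2. Stationarity for MPCCs and the elastic mode.

Let $x^*$ be feasible. An index $i$ is *biactive* if $G_i(x^*)=H_i(x^*)=0$, and *strict complementarity* means that no index is biactive. For $\lambda=(\lambda^g,\lambda^h,\lambda^G,\lambda^H)$ with $\lambda^g\ge0$, put

$$\omega(x,\lambda)=\nabla g(x)\lambda^g+\nabla h(x)\lambda^h-\nabla G(x)\lambda^G-\nabla H(x)\lambda^H .$$

A component of $\lambda$ is *inactive* if its constraint function is nonzero at $x^*$. The next definition is equivalent to the corresponding ones in [2, section 3.1].

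DEFINITION 2.1. *The point $x^*$ is* AW-stationary *if there are $x^k\to x^*$ and $\lambda^k$, with $\lambda^{g,k}\ge0$, such that $\nabla f(x^k)+\omega(x^k,\lambda^k)\to0$ and the inactive components of $\lambda^k$ tend to zero. It is* AC-stationary *if, in addition, each biactive $i$ satisfies*

$$\liminf_k\ \min\big\{\max\{\lambda_i^{G,k},-\lambda_i^{H,k}\},\ \max\{-\lambda_i^{G,k},\lambda_i^{H,k}\}\big\}\ge0.\tag{2.1}$$

Let $K^{\rm AW}(x)$ consist of the vectors $\omega(x,\lambda)$ with $\lambda^g\geq 0$ and zero inactive components. Two subcones are defined by conditions at the biactive indexes. For $K^{\rm AC}(x)$ one requires $\lambda_i^G\lambda_i^H\ge0$. For $K^{\rm AM}(x)$ one requires the *M-signs*: either $\lambda_i^G\lambda_i^H=0$ or both factors are positive.

The point $x^*$ is W-, C-, or M-stationary if $-\nabla f(x^*)$ lies in the corresponding cone $K(x^*)$. It is *AW-, AC-,* or *AM-regular* if the corresponding cone satisfies $\limsup_{x\to x^*}K(x)\subset K(x^*)$. A W-stationary point is AW-stationary, and an AC-regular, AC-stationary point is C-stationary [2, Theorems 4.3 and 4.6].

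For $\sigma=\rho$, the following notion is that of [5] and [2, Definition 5.4].

DEFINITION 2.2. *A pair $(x,\xi)$ with $G(x)\ge0$, $H(x)\ge0$, $0\le\xi\le\bar\xi$, and $c(x)\le(\xi+\varepsilon)\mathbf 1$ is an* $\varepsilon$-first order point *of $\mathrm P(\rho,\sigma)$ if there are nonnegative multipliers $\mu,\mu^G,\mu^H,\mu^-,\mu^+$ such that*

$$\|\nabla f(x)+\nabla c(x)\mu+\sigma\nabla P(x)-\nabla G\,\mu^G-\nabla H\,\mu^H\|_\infty\le\varepsilon,\tag{2.2a}$$

$$|\rho-\mathbf 1^T\mu-\mu^-+\mu^+|\le\varepsilon,\tag{2.2b}$$

$$\xi\mu^-+(\bar\xi-\xi)\mu^+\le\varepsilon,\qquad G(x)^T\mu^G\le\varepsilon,\qquad H(x)^T\mu^H\le\varepsilon,\tag{2.2c}$$

$$\Big|\sum\nolimits_j\mu_j(c_j(x)-\xi)\Big|\le\varepsilon\quad\text{for the sum over each block } g,\ h,\ -h \text{ of } c.\tag{2.2d}$$

A *run* is a sequence of $\varepsilon_k$-first order points $(x^k,\xi_k)$ of $\mathrm P(\rho_k,\sigma_k)$, where $\{\rho_k\}$ and $\{\sigma_k\}$ are positive and nondecreasing and $(\rho_k+\sigma_k)\varepsilon_k\to0$. It is *standard* if $\sigma_k=\rho_k$ for all $k$.

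When studying a feasible limit point $x^*$ of a run, we pass to a subsequence so that $x^k\to x^*$. We also exchange $G_i$ and $H_i$ where necessary so that $H(x^*)=0$. This is harmless, since (2.2c) will only be used term by term. Set

$$J=\{i\mid G_i(x^*)>0\},\qquad \gamma=\min\big(\{1\}\cup\{G_i(x^*)\mid i\in J\}\big),\qquad \pi_k=\sum_{i\in J}H_i(x^k).$$

LEMMA 2.3. *In this setting, the following statements hold.*

1. *We have $\xi_k\to0$, $\mathbf 1^T\mu^k\le\rho_k+o(1)$, and $\mu_j^k(c_j(x^k)-\xi_k)\to0$ for every $j$. Moreover, $c(x^k)^T\mu^k\ge\rho_k\xi_k-o(1)$.*
2. *If $y^k\to x^*$, $G(y^k)\ge0$, $H(y^k)\ge0$, and $d^k=x^k-y^k$, then*
$$\sigma_k\nabla P(x^k)^Td^k+\sum\nolimits_j\mu^k_j\nabla c_j(x^k)^Td^k\le o(1).\tag{2.3}$$
*If also $H_i(y^k)=0$ for all $i\in J$, then*
$$\nabla P(x^k)^Td^k\ge\gamma\pi_k-o(1)\|d^k\|.\tag{2.4}$$

*Proof.* Note that $\varepsilon_k\to0$. Suppose that $\xi_k\ge\delta>0$ along a subsequence. Since $c(x^*)\le0$, conditions (2.2c) and (2.2d) give $\mu^k\to0$ and $\mu^{-,k}\to0$ there. Then (2.2b) gives $\rho_k\le o(1)$, which is impossible. Hence $\xi_k\to0$, so $\mu^{+,k}\to0$ and $\mathbf 1^T\mu^k\le\rho_k+o(1)$.

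Each term $\mu^k_j(c_j(x^k)-\xi_k)$ is at most $\mu_j^k\varepsilon_k=o(1)$, and the sum of these terms tends to zero. Therefore each term tends to zero. Multiplying (2.2b) by $\xi_k$ gives $\xi_k\mathbf 1^T\mu^k\ge\rho_k\xi_k-o(1)$, which completes item 1.

For (2.3), multiply the vector in (2.2a) by $d^k\to0$. Use $G(d^k)^T\mu^{G,k}\le G(x^k)^T\mu^{G,k}=o(1)$ and the same bound for $H$. Inequality (2.4) follows from $\nabla P(x^k)\to\nabla P(x^*)=\sum_{i\in J}G_i(x^*)\nabla H_i$. ∎

THEOREM 2.4. *Let $x^*$ be a feasible limit point of a run.*

1. *The point $x^*$ is AC-stationary for (MPCC) with the additional constraints $G_i(x)\le G_i(x^*)$, $i\in J$.*
2. *If $\sigma_k\pi_k\to0$, then $x^*$ is AC-stationary for (MPCC).*

*Proof.* As in [2, 5], define $\lambda^{g,k}$ as the first block of $\mu^k$ and $\lambda^{h,k}$ as the second block minus the third. Put

$$\lambda^{G,k}=\mu^{G,k}-\sigma_kH(x^k),\qquad\lambda^{H,k}=\mu^{H,k}-\sigma_kG(x^k).$$

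Then $\nabla f(x^k)+\omega(x^k,\lambda^k)\to0$. The inactive components of $\lambda^{g,k}$ tend to zero by Lemma 2.3. Expanding the product and using (2.2c) gives $\lambda_i^{G,k}\lambda_i^{H,k}\ge-2\sigma_k\varepsilon_k$. So the minimum in (2.1) is at least $-\sqrt{2\sigma_k\varepsilon_k}$, and (2.1) holds.

For $i\in J$ we have $\mu_i^{G,k}\to0$, and hence $\lambda_i^{G,k}=-\sigma_kH_i(x^k)+o(1)$. This proves item 2. For item 1, replace $\lambda_i^{G,k}$ by $\mu_i^{G,k}$ for $i\in J$, and give the additional constraint the multiplier $\sigma_kH_i(x^k)\ge0$. ∎

## 3. Nonstationary limit points.

Let $\varphi\in C^1(\mathbb R)$ satisfy

$$\varphi=0\ \text{ on }(-\infty,0],\qquad 0<\varphi\le\varphi'\ \text{ on }(0,\infty),\qquad \varphi'(1/j)=\varphi(1/j)\ \text{ for } j=1,2,\dots\tag{3.1}$$

With $x=(a,b,t,u)$, $G(x)=a$, and $H(x)=b$, consider

$$(\mathrm E)\qquad\begin{aligned}\min\ \ &(4a-2)^2-2t+u^2\\ \text{s.t. }\ &g_1=\varphi(t)-b\le0,\quad g_2=t-u^2\le0,\quad g_3=\tfrac14-a\le0,\\ &a\ge0,\quad b\ge0,\quad ab=0 .\end{aligned}$$

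The objective is convex, and the feasible set is the polyhedron $\{a\ge1/4,\ b=0,\ t\le0\}$. The unique minimizer is $(1/2,0,0,0)$.

The points $t=1/j$ will act as barriers. Each gives way only when $\rho\varphi(1/j)$ reaches a fixed level. The iterates therefore approach feasibility while $\rho b$ stays away from zero, and the term $\rho ab$ keeps $a$ away from $1/2$.

LEMMA 3.1. *Let $x^*=(a^*,0,0,0)$ with $1/4<a^*<1/2$. Then $x^*$ is feasible for (E), satisfies strict complementarity, and is AW-, AC-, and AM-regular. It is not AW-stationary.*

*Proof.* Since $a^*>0$, strict complementarity holds and the three cones coincide. They equal

$$K(x)=\{\lambda_1(0,-1,\varphi'(t),0)+\lambda_2(0,0,1,-2u)+\lambda(0,1,0,0)\mid\lambda_1,\lambda_2\ge0,\ \lambda\in\mathbb R\}.$$

As $\varphi'\ge0$, every $z\in K(x)$ satisfies $z_1=0$, $z_3\ge0$, and $|z_4|\le2|u|z_3$. So the outer limit at $x^*$ lies in $\{0\}\times\mathbb R\times\mathbb R_+\times\{0\}=K(x^*)$.

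Only $g_3$ and $G$ depend on $a$, and both are inactive. AW-stationarity would thus require $32a^*-16=0$. ∎

LEMMA 3.2. *Consider a standard run for (E) with $\rho_k\to\infty$, $\xi_k=0$, $g(x^k)\le0$, and $\rho_k\varphi(t_k)\ge\kappa>0$. Then $\{x^k\}$ is bounded, and each limit point has the form $(a^*,0,0,0)$ with $3/8\le a^*\le1/2-\kappa/32$.*

*Proof.* We omit the index $k$. Since $a\ge1/4$ and $b\ge\kappa/\rho$, (2.2c) gives $\mu^G,\mu^H\to0$. Thus (2.2a) yields

$$32a-16+\rho b-\mu_3\to0,\qquad \rho a-\mu_1\to0,\qquad \mu_1\varphi'(t)+\mu_2\to2,\qquad |2u(1-\mu_2)|\le\varepsilon.\tag{3.2}$$

Because $g(x)\le0$ and $\xi=0$, (2.2d) gives $\mu_j|g_j(x)|\le\varepsilon$ for each $j$.

By (3.2), $\mu_1\ge\rho/4-o(1)$, and so $\rho\varphi(t)\le\rho\varphi'(t)$ is bounded. Hence $t\to0$ through positive values. Since $\varphi'(0)=0$, eventually $u^2\ge t\ge\varphi(t)\ge\kappa/\rho$. Therefore $\varepsilon/|u|\to0$, so $\mu_2\to1$ and $\mu_1\varphi'(t)\to1$.

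The bounds on $\mu_j|g_j|$ now give $u^2-t\to0$ and $\rho(b-\varphi(t))\to0$. Consequently $u\to0$ and

$$\kappa\le\rho b\le\rho\varphi'(t)+o(1)\le4+o(1).$$

The first relation in (3.2) gives $a\ge3/8-o(1)$. Hence $\mu_3\to0$ and $a=1/2-\rho b/32+o(1)$. ∎

### 3.1. Local minimizers of the subproblems.

LEMMA 3.3. *Let $\rho\ge32$ and $\tau>0$ satisfy $\rho\varphi'(\tau)<2$. Then the subproblem $\mathrm P(\rho,\rho)$ for (E) has a local minimizer with $\xi=0$ and $t>\tau$, and this minimizer is a KKT point.*

*Proof.* By (3.1), $\varphi$ grows at least exponentially. So $f+\rho ab$ is coercive on $X=\{g(x)\le0,\ t\ge\tau\}$ and has a minimizer $x$ there. At this point $b=\varphi(t)$, $u^2=t$, and $a\le1/2$. Moreover, $(a,t)$ minimizes

$$W(a,t)=(4a-2)^2-t+\rho a\varphi(t)\qquad\text{over } a\ge1/4,\ t\ge\tau.$$

As $\partial_tW(a,\tau)=-1+\rho a\varphi'(\tau)<0$, we have $t>\tau$. Hence $\rho a\varphi'(t)=1$ and $\rho\varphi(t)\le4$. Then $\partial_aW(1/4,t)=-8+\rho\varphi(t)<0$, so $a>1/4$.

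Let $(\tilde x,\tilde\xi)$ be feasible for the subproblem and close to $(x,0)$. Replace $\tilde b$ by $\tilde b+\tilde\xi$, $\tilde u$ by $(\tilde u^2+\tilde\xi)^{1/2}$, and $\tilde\xi$ by $0$. The new point lies in $X\times\{0\}$, and the objective changes by $\tilde\xi(\rho\tilde a+1-\rho)\le0$. Thus $(x,0)$ is a local minimizer. The active constraints are $g_1\le\xi$, $g_2\le\xi$, and $\xi\ge0$. Their gradients are linearly independent, so the KKT conditions hold. ∎

### 3.2. Warm starts.

One might hope that a descent method started at the previous iterate avoids these points. To test this, we use the projected gradient flow.

A *gradient trajectory* of $\mathrm P(\rho,\rho)$ is a locally absolutely continuous feasible curve $z(s)=(x(s),\xi(s))$ with the following property. For almost every $s$, the vector $-\dot z$ is the gradient of the Lagrangian of the subproblem, for some nonnegative multipliers that vanish on the inactive constraints. For $\tau>0$, put

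$$R(\tau)=\{x\mid g(x)\le0,\ \ a\le1/2,\ \ b\le1/4,\ \ t\ge\tau\}.$$

LEMMA 3.4. *Let $\rho\ge32$ and $\tau>0$ satisfy $\rho\varphi'(\tau)<2$. A gradient trajectory of $\mathrm P(\rho,\rho)$ for (E) that starts in $R(\tau)\times\{0\}$ remains there.*

*Proof.* The set $R(\tau)\times\{0\}$ is closed and lies in the open set $U=\{a>0,\ b>0,\ t>0,\ a+b<7/8\}$. It therefore suffices to prove invariance on time intervals during which $z\in U$. There, for almost every $s$,

$$\dot a=16-32a-\rho b+\mu_3,\qquad \dot b=\mu_1-\rho a,\qquad \dot t=2-\mu_1\varphi'(t)-\mu_2,$$

$$\dot u=2u(\mu_2-1),\qquad \dot\xi=-\rho+\mu_1+\mu_2+\mu_3+\mu^--\mu^+.$$

Along a feasible curve, an active constraint function has zero derivative wherever that derivative exists. Hence

$$\mu_1>0\Rightarrow\dot b=\varphi'\dot t-\dot\xi,\qquad\mu_2>0\Rightarrow2u\dot u=\dot t-\dot\xi,\qquad\mu_3>0\Rightarrow\dot a=-\dot\xi.\tag{3.3}$$

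Suppose that $\xi>0$ and $\dot\xi>0$ at such a time, so that $\mu^-=0$. We bound the other multipliers.

- If $\mu_1>1$, then $\mu_1-\rho a<\varphi'\dot t\le2\varphi'-(\varphi')^2\le1$. So in every case $\mu_1\le\rho a+1$.
- If $\mu_2>2$, then $2u\dot u\ge0>\dot t-\dot\xi$, contrary to (3.3). So $\mu_2\le2$.
- If $\mu_3>0$, then $a\le1/4$ and $\dot a<0$. So in every case $\mu_3\le\rho b$.

These bounds give $\dot\xi\le3-\rho(1-a-b)<0$, a contradiction. Thus $\dot\xi\le0$ almost everywhere on $\{\xi>0\}$, and $\xi$ remains zero.

If $a>1/2$, then $\mu_3=0$ and $\dot a<0$. So $a\le1/2$ is preserved.

If $\dot b>0$, then $\mu_1>\rho/4$, so $b=\varphi(t)$ and, by (3.3), $\dot t>0$. This forces $\mu_1\varphi'(t)<2$, and hence $b\le\varphi'(t)<8/\rho\le1/4$. So $b\le1/4$ is preserved.

Finally, if $\dot t<0$, then (3.3) gives $\mu_1\le\rho a\le\rho/2$ and $\mu_2\le1$. Hence $\rho\varphi'(t)>2$. This is false in a neighborhood of $\tau$, so $t\ge\tau$ is preserved. ∎

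Near $R(\tau)\times\{0\}$ the active constraint gradients are linearly independent, so trajectories exist locally [6]. Along them the objective of the subproblem has derivative $-\|\dot z\|_2^2$, and its sublevel sets in $R(\tau)\times\{0\}$ are compact. Trajectories starting in this set therefore extend to all times. For every $\varepsilon>0$ they pass through a point with $\|\dot z\|_\infty\le\varepsilon$, which is an $\varepsilon$-first order point.

We now choose

$$\varphi(t)=\exp\Big(t-\frac1t+\frac{\sin(2\pi/t)}{2\pi}\Big)\quad(t>0),\qquad\varphi(t)=0\quad(t\le0).\tag{3.4}$$

This function is $C^\infty$. It satisfies (3.1), because $\varphi'(t)/\varphi(t)=1+(1-\cos(2\pi/t))/t^2$ for $t>0$.

THEOREM 3.5. *Consider (E) with $\varphi$ given by (3.4), and let*

$$Z=\{(a,0,0,0)\mid3/8\le a\le31/64\}.$$

*Every point of $Z$ is feasible, satisfies strict complementarity and AW-, AC-, and AM-regularity, and is not AW-stationary. For every nondecreasing sequence $\rho_k\to\infty$ with $\rho_1\ge32$, the following statements hold.*

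1. *There is a bounded standard run with $\varepsilon_k=0$, consisting of local minimizers of the subproblems, such that all limit points of $\{x^k\}$ lie in $Z$.*
2. *Let $\varepsilon_k>0$ and $\rho_k\varepsilon_k\to0$. Take $\xi_0=0$ and any $x^0$ in $R(1/3)$, a set with nonempty interior. For $k\geq1$, let $(x^k,\xi_k)$ be any $\varepsilon_k$-first order point on a gradient trajectory of $\mathrm P(\rho_k,\rho_k)$ starting at $(x^{k-1},\xi_{k-1})$. Then $\{x^k\}$ is bounded and all its limit points lie in $Z$.*

*Proof.* The properties of $Z$ follow from Lemma 3.1. The set $R(1/3)$ has nonempty interior because $\varphi(1/3)=e^{-8/3}<1/4$.

Let $\tau_k=1/j$, where $j$ is the least positive integer with $\rho_k\varphi(1/j)<2$. Since $32\varphi(1/2)>2$, we have $j\ge3$. Therefore

$$\frac{\varphi(1/(j-1))}{\varphi(1/j)}=\exp\Big(1+\frac1{j(j-1)}\Big)<4 .$$

By the minimality of $j$,

$$1/2\le\rho_k\varphi(\tau_k)=\rho_k\varphi'(\tau_k)<2.\tag{3.5}$$

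Item 1 follows from Lemma 3.3 with $\tau=\tau_k$ and Lemma 3.2 with $\kappa=1/2$.

For item 2, note that $1/3\ge\tau_1\ge\tau_2\ge\cdots$, so $R(1/3)\subset R(\tau_1)\subset R(\tau_2)\subset\cdots$. By Lemma 3.4 and induction, $\xi_k=0$ and $x^k\in R(\tau_k)$. Lemma 3.2 applies again. ∎

## 4. Conditions that restore AC-stationarity.

The *relaxed problem* at $x^*$ has the feasible set

$$\Omega=\{x\mid c(x)\le0,\ \ G(x)\ge0,\ \ H(x)\ge0,\ \ H_i(x)=0\ (i\in J)\}.$$

It satisfies a *Lipschitz error bound* at $x^*$ if, for some $C$ and all $x$ near $x^*$,

$$\operatorname{dist}(x,\Omega)\le C\Big(\|c(x)_+\|+\|(-G(x))_+\|+\|(-H(x))_+\|+\sum_{i\in J}|H_i(x)|\Big).\tag{4.1}$$

Below, *definable* refers to a fixed o-minimal structure on the real field. One such structure contains the polynomials, the exponential and logarithm, and all analytic functions restricted to compact boxes. We use three standard facts [7]:

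- Derivatives of definable functions are definable.
- Every point in the closure of a definable set is the limit of a definable curve in that set.
- A definable function on $(0,\delta)$ is, near $0$, of class $C^1$ with a derivative of constant sign (possibly zero).

THEOREM 4.1. *Let $x^*$ be a feasible limit point of a standard run. Then $x^*$ is AC-stationary under any one of the following conditions.*

1. *The restrictions of $g$ and $h$ to a neighborhood of $x^*$ are definable.*
2. *The components of $g$ are convex and $h$ is affine.*
3. *The error bound (4.1) holds.*

*Proof.* By Theorem 2.4, it suffices to prove $\rho_k\pi_k\to0$.

*Case* 1. Suppose not. Along a subsequence, $\rho_k\to\infty$ and $\rho_kP(x^k)\ge\kappa$ for some $\kappa>0$.

We first arrange that $w^k=(\mu^{G,k},\mu^{H,k})$ is $O(\rho_k)$. Let $A=[\nabla G\ \ \nabla H]$, a constant matrix. By (2.2a) and Lemma 2.3, $Aw^k=O(\rho_k)$. If some nonzero $v\ge0$ with $Av=0$ is supported in the support of $w^k$, subtract the largest multiple of $v$ that keeps $w^k\ge0$. This preserves (2.2) and reduces the support. When no such $v$ remains, compactness gives $\|w^k\|\le C\|Aw^k\|$. The constant depends only on the support, and there are finitely many supports.

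Let $q_1,\dots,q_N$ be the components of $(c,-G,-H)$ that vanish at $x^*$. The multipliers of the other components tend to zero. Let $\nu_j^k$ be the multiplier of $q_j$ divided by $\rho_k$, and put $\theta_k=1/\rho_k$. By (2.2) and Lemma 2.3, there are $L>0$ and $\eta_k\to0$ such that $(x^k,\nu^k,\theta_k,\eta_k)$ satisfies

$$\theta>0,\quad0\le\nu_j\le L,\quad\nu_jq_j(x)\ge-\eta\theta,\quad P(x)\ge\kappa\theta,\quad\Big\|\nabla P(x)+\sum_j\nu_j\nabla q_j(x)\Big\|\le L\theta.\tag{4.2}$$

For $x$ in a small ball around $x^*$, these conditions describe a definable set. Its closure contains a point $(x^*,\nu^*,0,0)$. Take a definable curve in the set that tends to this point. Since $\theta>0$ tends to zero along the curve, we may use $\theta$ as the parameter.

Let $v(\theta)$ be any definable function with $v(0+)=0$. Then $v'$ and $\theta v'$ have limits in $[-\infty,\infty]$ as $\theta\downarrow0$, and

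$$\lim v'(\theta)=\lim v(\theta)/\theta,\qquad\lim\theta v'(\theta)=0.\tag{4.3}$$

The first identity is l'Hôpital's rule. If the second failed, $|v|$ would grow at least like a multiple of $|\log\theta|$.

In particular, $\theta\|x'(\theta)\|\to0$. Multiplying the vector in (4.2) by $x'(\theta)$ gives

$$(P\circ x)'+\sum\nolimits_j\nu_j\,(q_j\circ x)'\to0.\tag{4.4}$$

By (4.2) and (4.3), $\lim(P\circ x)'\ge\kappa$. To contradict (4.4), we show that each remaining term has nonnegative lower limit.

Write $v=q_j\circ x$ and $\nu=\nu_j$. If $v'\ge0$ near $0$, there is nothing to prove. Otherwise $v'<0$ and $v<0$. Then (4.2) gives $\nu v=o(\theta)$, so $(\nu v)'\to0$ by (4.3). There are two possibilities.

- If $\nu'\ge0$ near $0$, then $\nu v'=(\nu v)'-\nu'v\ge(\nu v)'\to0$.
- If $\nu'<0$ near $0$, then $\nu(0+)>0$. Hence $v=o(\theta)$ and $v'\to0$. Since $\nu\le L$, also $\nu v'\to0$.

This gives the contradiction.

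*Case* 2. Apply (2.3) with $y^k=x^*$. Convexity gives $\nabla c_j(x^k)^Td^k\ge c_j(x^k)-c_j(x^*)\ge c_j(x^k)$. By Lemma 2.3, the sum in (2.3) is thus at least $-o(1)$. For large $k$,

$$\nabla P(x^k)^Td^k=\sum_{i=1}^mH_i(x^k)\big(2G_i(x^k)-G_i(x^*)\big)\ge\gamma\pi_k/2 .$$

Hence $\rho_k\pi_k\to0$.

*Case* 3. Let $y^k$ be a point of $\Omega$ nearest to $x^k$, and put $r_k=\xi_k+\pi_k$. Then $y^k\to x^*$, and (4.1) gives $\|d^k\|=O(r_k+\varepsilon_k)$. Since $c$ is $C^1$ and $c(y^k)\le0$,

$$\nabla c_j(x^k)^Td^k\ge c_j(x^k)-o(1)\|d^k\|.$$

Insert this and (2.4) in (2.3), and use item 1 of Lemma 2.3. We obtain

$$\gamma\rho_kr_k\le o(1)+o(1)\,\rho_k(r_k+\varepsilon_k).$$

Thus $\rho_kr_k\to0$. ∎

### 4.1. Relations with known MPCC-CQs.

In the next corollary, $G$ and $H$ may be nonlinear $C^1$ maps. The elastic mode is then applied to the slack form, with equations $w=(G(x),H(x))$ and complementarity imposed on $w$. We use the following CQs for the original problem: constant positive linear dependence (MPCC-CPLD), its relaxed version (MPCC-RCPLD), relaxed constant rank (MPCC-RCRCQ), and MPCC-quasinormality. See [2, Definitions 4.7, 4.9, and 4.11] and [8].

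COROLLARY 4.2. *Let $(x^*,w^*)$ be a feasible limit point of a standard run for the slack form.*

1. *If $x^*$ satisfies MPCC-RCPLD or MPCC-quasinormality, then $x^*$ is AC-stationary.*
2. *If $x^*$ satisfies MPCC-CPLD or MPCC-RCRCQ, then $x^*$ is C-stationary.*
3. *If $g,h,G,H$ are definable near $x^*$ and $x^*$ is AC-regular, then $x^*$ is C-stationary.*

*Proof.* AC-stationarity for the slack form implies AC-stationarity of $x^*$. Indeed, the $w$-components of the gradient condition show that the multipliers of the slack equations differ from those of $w$ by $o(1)$.

Both CQs in item 1 impose a requirement on each vanishing combination of active gradients with M-signs. Nonnegative biactive multipliers have M-signs. So these CQs imply, respectively, RCPLD and quasinormality for the relaxed problem. For $C^1$ systems, each of these implies a local Lipschitz error bound; see [1, 9] for RCPLD and [20] for quasinormality.

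The error bound passes to the slack form. To see this, compare $(x,w)$ with $(\bar x,G(\bar x),H(\bar x))$, where $\bar x$ is a point of $\Omega$ nearest to $x$. Theorem 4.1 now gives item 1.

MPCC-CPLD and MPCC-RCRCQ each imply MPCC-RCPLD [8] and AC-regularity [2, Theorems 4.10 and 4.13]. This gives item 2. Item 3 follows from the definable case of Theorem 4.1. ∎

Item 2 contains [2, Corollary 5.7], whose published proof relies on [2, Theorem 5.6]. Item 1 cannot be strengthened to exact stationarity.

*Example* 2. Minimize $-x_3$ subject to $2x_3^2-x_1-x_2\le0$, with $G(x)=x_1$ and $H(x)=x_2$. At the origin, every nontrivial vanishing combination has $\lambda^G=\lambda^H=-\lambda^g<0$. These are not M-signs, so both CQs of item 1 hold. For $0<t<1$ and $\rho=1/(4t^3)$, the point $x=(t^2,t^2,t)$, $\xi=0$ is a KKT point of $\mathrm P(\rho,\rho)$ with $\mu=\rho t^2$. As $t\downarrow0$ these points tend to the origin, which is not W-stationary.

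The error bound in Theorem 4.1 must concern the relaxed problem. An error bound for (MPCC) itself is not enough.

*Example* 1 (continued). Near $x^*=(1/4,0,0)$, the feasible set is $\{x_2=x_3=0\}$. The distance to it is at most $\sum_i|\min\{G_i(x),H_i(x)\}|$, so the usual MPCC error bound holds. Moreover, the three cones equal $\{0\}\times\mathbb R^2$ for every $x$, so $x^*$ is AW-, AC-, and AM-regular. Nevertheless, $x^*$ is not AW-stationary.

### 4.2. Sharpness.

Let $1=M_0\le M_1\le\cdots$ be such that $M_l/l!$ is logarithmically convex. The *Denjoy–Carleman class* $C^M$ consists of the $C^\infty$ functions $v$ such that, on each compact set,

$$|\partial^\alpha v|\le A^{|\alpha|+1}M_{|\alpha|}\qquad\text{for some } A\text{ and all multi-indexes }\alpha .$$

The class is *quasianalytic* when $\sum_lM_l/M_{l+1}=\infty$. The choice $M_l=l!$ gives the analytic functions. The Gevrey classes, given by $M_l=(l!)^s$ with $s>1$, are not quasianalytic.

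THEOREM 4.3. *The following statements are equivalent.*

1. *For every (MPCC) with data in $C^M$, every feasible limit point of every standard run is AC-stationary.*
2. *The class $C^M$ is quasianalytic.*

*If they fail, then there is an instance of (E) in $C^M$ with a standard run of local minimizers that converges to a point as in Lemma 3.1.*

*Proof.* If $C^M$ is quasianalytic, the restrictions of its functions to compact boxes are definable in one o-minimal structure, by the theorem of Rolin, Speissegger, and Wilkie [18]. Theorem 4.1 then gives statement 1.

Now suppose that $\sum_lM_l/M_{l+1}<\infty$. We use [11, Theorem 1.3.5]. Given positive numbers $\ell_0\ge\ell_1\ge\cdots$ with finite sum $\ell$, it provides a $C^\infty$ function $v\ge0$, supported in $[0,\ell]$, with

$$\int v=1,\qquad |v^{(l)}|\le\frac{2^l}{\ell_0\cdots\ell_l}\quad\text{for all } l.$$

Take $\ell_0=\delta$ and $\ell_l=\min\{\delta,M_{l-1}/M_l\}$ for $l\geq1$. This sequence is nonincreasing, and its sum tends to zero with $\delta$. For fixed $\delta$, we have $\ell_l=M_{l-1}/M_l$ for all large $l$, so $M_l\,\ell_0\cdots\ell_l$ is bounded away from zero.

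After translation and multiplication by a constant, we obtain for each $j\geq1$ a nonzero function $\beta_j\ge0$, supported in $(1/(j+1),1/j)$, with $|\beta_j^{(l)}|\le2^lM_l$ for all $l$. Put $\beta=\sum_j2^{-j}\beta_j$ and

$$\varphi(t)=e^t\int_{-\infty}^t\beta(s)\,ds.\tag{4.5}$$

Leibniz's rule gives $|\varphi^{(l)}(t)|\le e^t3^lM_l$, so $\varphi\in C^M$. Since $\varphi'=\varphi+e^t\beta$ and $\beta(1/j)=0$, condition (3.1) holds.

For large $k$, apply Lemma 3.3 with $\tau=1/k$ and $\rho_k=1/\varphi(1/k)$. Lemma 3.2 applies to the resulting local minimizers with $\kappa=1$. Any convergent subsequence is the required run. ∎

THEOREM 4.4. *Let $0<\alpha<1$. There is an instance of (E) with $C^1$ data and a standard run of local minimizers converging to a point $x^*$ as in Lemma 3.1, such that (4.1) holds at $x^*$ with the residual raised to the power $\alpha$.*

*Proof.* In (4.5), take $\beta(s)=s^{1/\alpha-1}\sin^2(\pi/s)$ for $s>0$ and $\beta(s)=0$ otherwise. Then $\beta$ is continuous and (3.1) holds. The run is obtained as in the preceding proof.

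The mean of $\sin^2(\pi/s)$ over $[t/2,t]$ tends to $1/2$ as $t\downarrow0$. Hence $t_+\le C\varphi(t)^\alpha$ near $0$. For $x$ near $x^*$ this gives

$$\operatorname{dist}(x,\Omega)\le|b|+t_+\le|b|+C\big(g_1(x)_++|b|\big)^\alpha,$$

which is the required bound. ∎

## 5. Algorithmic consequences.

In (E), violating complementarity through $b$ is cheaper than relaxing $g_1$ through $\xi$. Reversing this preference removes the need for additional assumptions on the data.

THEOREM 5.1. *Fix positive nondecreasing sequences $\{\rho_k\}$ and $\{\sigma_k\}$ with $\sigma_k\to\infty$. The following statements are equivalent.*

1. *$\sigma_k/\rho_k\to\infty$.*
2. *For every (MPCC) with $C^1$ data, every feasible limit point of every run with these weights is AC-stationary.*
3. *For every (MPCC) with $C^\infty$ data and every run of local minimizers with these weights and $\varepsilon_k=0$, every feasible limit point that is AW-, AC-, and AM-regular is W-stationary.*

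*Proof.* Assume statement 1. Let $y^k$ be the projection of $x^k$ onto the polyhedron

$$\{x\mid G(x)\ge0,\ H(x)\ge0,\ H_i(x)=0\ (i\in J)\},$$

which contains $x^*$. Hoffman's error bound for linear systems [10] gives $\|d^k\|=O(\pi_k)$. By Lemma 2.3,

$$\gamma\sigma_k\pi_k\le o(1)+\big(o(\sigma_k)+O(\rho_k)\big)\pi_k=o(1)+o(1)\,\sigma_k\pi_k .$$

Thus $\sigma_k\pi_k\to0$, and Theorem 2.4 gives statement 2.

Statement 2 implies statement 3, because an AC-regular, AC-stationary point is C-stationary.

Suppose that statement 1 fails. Choose $K>4\bar\xi$ such that the set $\mathcal K=\{k\mid32\le\sigma_k\le K\rho_k\}$ is infinite. Consider (E) with $\varphi$ from (3.4) and with $g$ replaced by $Kg$. This scaling does not affect Lemma 3.1. In the variable $\xi/K$, the $k$th subproblem is $\mathrm P(K\rho_k,\sigma_k)$ for (E), with elastic bound $\bar\xi/K<1/4$.

For $k\in\mathcal K$, take the local minimizers of $\mathrm P(\sigma_k,\sigma_k)$ constructed in Theorem 3.5. They have $\xi=0$. They therefore remain local minimizers and KKT points when the weight of $\xi$ is raised to $K\rho_k$. They form a bounded sequence with limit points in $Z$.

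For $k\notin\mathcal K$, take a global minimizer. One exists because $a\ge1/4-\bar\xi/K>0$ makes the objective coercive on the feasible set. It is a KKT point because one of the two directions $(1,1,-1,0,\pm1/2)$ verifies the Mangasarian–Fromovitz CQ.

This run has a limit point in $Z$, so statement 3 fails. ∎

For instance, the weights $\sigma_k=\rho_k\log(1+\rho_k)$ with $\rho_k\to\infty$ and $\sigma_k\varepsilon_k\to0$ give C-stationarity at every AC-regular feasible limit point of every $C^1$ problem. No constant ratio $\sigma_k/\rho_k$ does so.

## 6. Conclusions.

The elastic mode can leave negative multipliers on inactive components of the complementarity constraints. As a result, AW-, AC-, and AM-regularity together do not ensure even weak stationarity of its feasible limit points. AC-stationarity is restored by definability, by convexity, or by a Lipschitz error bound for the relaxed problem. It is also restored, for all $C^1$ data, by letting the weight of the product outgrow that of the elastic variable. The thresholds found for the smoothness class, for the error bound exponent with $C^1$ data, and for the ratio of the weights are exact.

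Our warm-start result concerns the continuous gradient flow. We have not analyzed particular discrete solvers, whose long steps may cross the barriers in (E). The effect of separate weights on the conditioning of the subproblems also remains to be studied.
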